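# The Arithmetic Cost of Planning with Accurate Multi-Time Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-time models of options can reduce the number of iterations in planning, but they are usually dense. We determine how much arithmetic they can save. Fix a Markov option with $n$ states, $m$ transitions and horizon $H=1/(1-\gamma)$. Its backup is to be computed at all states, to error $2^{-\ell}$, by tabular backups with accurate predictions of any options we like. Preparing these predictions is free. For $3n\le m\le n^2$, $H\ge2$ and $\ell\ge10$, the worst-case number of multiplications is
$$\min\{\,mH\ell,\ \ n\sqrt{m\ell},\ \ n^2\,\}$$
up to factors polylogarithmic in $n$. For sparse environments and small constant error, accurate models therefore save at most a logarithmic factor in the worst case until the horizon reaches about $\sqrt n$. About $n^{3/2}$ multiplications suffice at every horizon. The lower bound also applies to value iteration started from zero outside a goal set, with any accurate options and any order of updates. The upper bound needs the Markov property: an option that completes after a fixed number of steps can require nearly $n^2$ multiplications from any subtraction-free linear scheme.

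## 1 Introduction

Precup, Sutton and Singh [9] showed that accurate models of options can be composed, averaged and used in dynamic programming, and that they never overpromise. Their experiments measure the benefit in iterations. They note that an iteration with options costs more, and suggest that a better ordering of the options could reduce this cost. We ask how far the total cost can be reduced when both the options and the order of the updates are chosen as well as possible.

Later theory has mostly counted iterations too. This includes work on compositional planning [12], on convergence rates with long options [7], and on the hardness of choosing options [4]. Bacon and Precup [1] interpret options as matrix splittings and point out a trade-off between convergence rate and computation. Wan and Sutton [14] use the number of elementary operations as an objective for option discovery.

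There are two evident ways to back up a Markov option. Iterating the one-step model takes $O(mH\ell)$ multiplications, and applying the stored multi-time model takes up to $n^2$. State elimination does not improve on the latter in general, since its fill-in can be quadratic on sparse graphs [6]. We know of no earlier horizon-free subquadratic bound for accurate models of general sparse environments, and of no matching lower bound. Directed Laplacian solvers [3] run in almost linear time, with logarithmic dependence on conditioning, but they use subtraction and are not sequences of backups.

In this paper we prove three results.

- For a fixed Markov option, the horizon in the bound $mH\ell$ can be replaced, up to logarithms, by the expected number of *distinct* states visited. This leads to a bound of $O(n\sqrt{m\ell}\log^2 n)$, using one sub-option per state and updating different states at different frequencies.
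- In the worst case, no choice of accurate models and no schedule of tabular backups beats the smallest of $mH\ell$, $n\sqrt{m\ell}$ and $n^2$ by more than a factor $O(\log n)$.
- An option with a timer can need $\Omega(n^2/\log^6 n)$ multiplications in a sparse environment, even if arbitrary nonnegative weights are allowed.

All three results count the cost of using models, not of constructing them.

## 2 Options and Their Models

We consider a Markov decision process with $n\ge2$ states and discount rate $\gamma=1-1/H\in(0,1)$. An *option* chooses actions and decides when to complete. It may randomize and may use the whole history since it began. If it starts in $s$ and lasts $\tau$ steps, its *accurate prediction* is the vector
$$p(s')=E\{\gamma^{\tau}\mathbf 1[s_\tau=s']\}.$$
We allow $\tau=0$, and also $\tau=\infty$, which contributes nothing. The predictions of an option $o$ from all states are the rows of a matrix $\mathbf P_o$. A backup computes $\mathbf r_o+\mathbf P_o\mathbf V$. Adding the reward prediction $\mathbf r_o$ takes only $n$ operations, so we study the product $\mathbf P_o\mathbf V$.

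A *Markov option* follows a Markov policy $\mu$, with transition matrix $P$, and completes with probability $\beta(s')$ on each arrival at $s'$. We write $m$ for the number of nonzero entries of $P$, and $\deg(s)$ for the number in row $s$. Setting
$$Q(s,s')=\gamma P(s,s')(1-\beta(s')),\qquad B(s,s')=\gamma P(s,s')\beta(s'),$$
we have $\mathbf P_o=(I-Q)^{-1}B$.

## 3 Plans and Their Work

A *plan* is a finite sequence of registers, each labeled by a state. The first $n$ are *inputs* and hold $V(1),\dots,V(n)$, with the corresponding labels. Each later register $z$ holds a linear combination of earlier registers $z'$, with weights $c(z,z')\ge0$. A nonzero weight is an *edge* of $z$, and the *work* of the plan is its number of edges.

For each state $s$, one register labeled $s$ is its *output*. The outputs equal $\mathbf M\mathbf V$ for some matrix $\mathbf M$. The *error* of the plan for an option $o$ is
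$$\max_s\|\mathbf M(s,\cdot)-\mathbf P_o(s,\cdot)\|_1 .$$

A plan is *accurate* if, for every non-input register $z$, the vector
$$p_z(s')=\sum_{z'\text{ labeled }s'}c(z,z')$$
is the accurate prediction of some option $o_z$ started at the label of $z$. This covers synchronous and asynchronous updates, reuse of old values, and hierarchies of options. A register holding zero is accurate, since an option need not complete.

An accurate plan can be *executed* in the environment. The register $z$ in control runs $o_z$. If that option completes in $s'$, control passes to a register $z'$ labeled $s'$, chosen with probability $c(z,z')/p_z(s')$. The execution ends when it reaches an input. The next lemma restates the composition and averaging theorems of [9] for plans.

**Lemma 1 (Execution).** *Execute an accurate plan from the output of $s$, and let $\tau$ be the time at which it ends. Then $\mathbf M(s,y)=E\{\gamma^\tau\mathbf 1[\text{it ends at input }y]\}$.*

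*Proof.* We prove the corresponding claim for every register, by induction. It is immediate for inputs. From any other register $z$, the expected discount accumulated on handing control to $z'$ is $p_z(s')\,c(z,z')/p_z(s')=c(z,z')$. The claim for $z$ follows from the Markov property of the environment. □

## 4 Planning with Sparse Accurate Models

Fix a Markov option $o$ and a possibly empty set $L$ of states, called *hubs*. At a hub we will use the full prediction of $o$.

The *walk* is the Markov chain on the other states with transition probabilities $Q$. It ends when the option completes, when it is cut off by discounting, or when it arrives at a hub. Let $\Phi(s)$ be the expected number of distinct states visited by the walk from $s$, counting $s$, and let $\Phi_{\max}=\max_s\Phi(s)$. We put $\Phi=0$ once the walk has ended.

For a set $C$ of non-hubs, let $\sigma$ be the first time at which the walk has left $C$ or ended. The sub-option $o_C$ follows $\mu$, with completion function $\beta$ on $C$ and $1$ elsewhere. Its prediction from $s\in C$ has two parts. One covers the cases in which $o$ itself completes, and the other covers the cases in which $o$ would continue from a state outside $C$. Together they have at most $2\operatorname{vol}(C)$ nonzero entries, where $\operatorname{vol}(C)=\sum_{v\in C}\deg(v)$.

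We measure the progress made by $o_C$ by its *gain*,
$$g(s,C)=\Phi(s)-E_s\{\Phi(X_\sigma)\},$$
where $X_t$ is the position of the walk. The gain is the expected number of states that are visited before $\sigma$ and never again.

**Lemma 2 (Gain).** *For $u\in C$, let $\operatorname{esc}(u)$ be the probability that the walk from $u$ does not visit $u$ at or after $\sigma$. For the walk from $s\in C$, let $Z_C$ count the distinct states visited up to the last visit to $s$ before $\sigma$. Then*
$$g(s,C)\ge \operatorname{esc}(s)\,E_s\{Z_C\}.$$

*Proof.* Call a maximal time interval spent in $C$ a sojourn. Starting from $u$, the number of sojourns containing $u$ is geometric with mean $1/\operatorname{esc}(u)$, which is finite because $\gamma<1$. From any start, the expected number of sojourns containing $s$ is at most $1/\operatorname{esc}(s)$.

Let $\alpha(u)$ be the probability of visiting $s$ before $\sigma$, starting from $u$. Given the past at the first visit to $u$ in a sojourn, that sojourn contains $s$ with probability at least $\alpha(u)$. Hence $\alpha(u)/\operatorname{esc}(u)\le1/\operatorname{esc}(s)$. By the strong Markov property,
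$$
\begin{aligned}
g(s,C)&=\sum_{u\in C}\Pr\nolimits_s\{u\text{ is visited before }\sigma\}\operatorname{esc}(u)\\
&\ge\operatorname{esc}(s)\sum_{u\in C}\Pr\nolimits_s\{u\text{ is visited before }\sigma\}\,\alpha(u).
\end{aligned}
$$
The last sum is $E_s\{Z_C\}$. □

We now choose one set for each state, so that on the whole the expensive sub-options are those with large gains. Classifying states by how soon a walk returns to them is also central to the streaming algorithm of Chen et al. [2]. Here the delay is measured in distinct states, and each state has its own scale. Let $J=\lceil\log_2n\rceil+1$.

**Lemma 3 (Choice of Sub-options).** *For each non-hub $s$ there are a set $C_s\ni s$ of non-hubs and an integer $e_s\ge1$ such that*
$$g(s,C_s)\ge\frac{e_s}{32J}\qquad\text{and}\qquad\sum_s\frac{\operatorname{vol}(C_s)}{e_s}\le4J^2m. \tag{1}$$

*Proof.* Let $Z$ count the distinct states visited by the walk from $s$ up to its very last visit to $s$. Among the $J$ numbers $1,2,4,\dots,2^{J-1}$, let $e'$ be the least with $\Pr\{Z\le e'\}\ge1/2$. Then $\Pr\{Z>e'/2\}>1/2$, so one of these numbers $e_s\ge e'$ satisfies
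$$\Pr\{Z\le e_s\}\ge\frac12,\qquad \Pr\{e_s/2<Z\le e_s\}\ge\frac1{2J}.$$
Define
$$C_s=\Big\{v:\ \Pr\nolimits_v\{s\text{ is among the first }e_s\text{ distinct states visited}\}\ge\frac1{4J}\Big\}.$$
This set contains $s$.

Let $F$ be the event that $Z\le e_s$ and the walk visits $s$ after leaving $C_s$. On $F$, the walk restarted at $X_\sigma\notin C_s$ has $s$ among its first $e_s$ distinct states. Thus $\Pr\{F\}\le1/(4J)$, and $\operatorname{esc}(s)\ge1/2-1/(4J)\ge1/4$.

If $e_s/2<Z\le e_s$ and $F$ fails, then $Z_{C_s}=Z$. This happens with probability at least $1/(4J)$, so $E\{Z_{C_s}\}\ge e_s/(8J)$. Lemma 2 gives the first inequality.

For the second, fix $v$ and number the states in the order in which the walk from $v$ first visits them. Let $\operatorname{rank}(s)$ be the number of $s$, or $\infty$ if $s$ is not visited. Then
$$\sum_{s:\,v\in C_s}\frac1{e_s}\le4J\,E_v\Big\{\sum_s\frac{\mathbf 1[\operatorname{rank}(s)\le e_s]}{e_s}\Big\}\le4J\sum_{i=1}^n\frac1i\le4J^2 .$$
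Multiply by $\deg(v)$ and sum over $v$. □

**Theorem 1 (Distinct States).** *For every $\ell\ge1$, the Markov option $o$ has an accurate plan with error at most $2^{-\ell}$, with $\mathbf M\le\mathbf P_o$ entrywise, and with work at most*
$$n|L|+O(m\,\Phi_{\max}\,\ell\log^3n).$$

*Proof.* Maintain an estimate $U(s)$ for each state. At each hub, compute $U(s)=(\mathbf P_o\mathbf V)(s)$ once. Elsewhere, start from $U(s)=0$.

Let $\Lambda=32J\Phi_{\max}$ and $K=\lceil3\Lambda\lceil\ell\rceil\rceil$. In round $t=1,\dots,K$, back up each non-hub $s$ for which $e_s$ divides $t$, using $o_{C_s}$. The first part of its prediction is applied to $\mathbf V$, and the second to the estimates from round $t-1$. This plan is accurate. By (1), the rounds have total work at most
$$K\sum_s2\operatorname{vol}(C_s)/e_s\le8J^2mK.$$

To bound the error, unroll the final estimate at a non-hub $s_0$. This cuts the walk into runs of sub-options, starting at states $s_0,s_1,\dots$, and attaches a counter that starts at $K$. At $s_i$ the counter drops to the largest multiple of $e_{s_i}$ not exceeding it. If this is zero, the walk is discarded. Otherwise the sub-option is run and the counter drops by one more.

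Each run lowers the counter by at most $e_{s_i}$, so the walk is not discarded if $\sum_ie_{s_i}\le K$. The row $\mathbf M(s_0,\cdot)$ is $\mathbf P_o(s_0,\cdot)$ with the contribution of discarded walks removed. Hence $\mathbf M\le\mathbf P_o$, and the error of this row is at most $\Pr\{\sum_ie_{s_i}>K\}$.

The gains telescope, so from every start
$$E\Big\{\sum_ie_{s_i}\Big\}\le32J\,E\Big\{\sum_ig(s_i,C_{s_i})\Big\}\le\Lambda .$$
In particular, every $e_s$ is at most $\Lambda$. The partial sums exceed $2\Lambda$ with probability at most $1/2$, and they are at most $3\Lambda$ when they first do so. Restarting after that run gives $\Pr\{\sum_ie_{s_i}>3\Lambda j\}\le2^{-j}$ for every integer $j\ge1$. Take $j=\lceil\ell\rceil$. □

It remains to choose the hubs. We sample them at random, as Ullman and Yannakakis [13] did for reachability.

**Theorem 2 (Upper Bound).** *For every $\ell\ge1$, every Markov option has an accurate plan with error at most $2^{-\ell}$, with $\mathbf M\le\mathbf P_o$, and with work*
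$$O\big(\min\{mH\ell,\ n\sqrt{m\ell}\,\log^2n,\ n^2\}\big).$$

*Proof.* The first bound comes from $\lceil H\ell\rceil$ iterations of $\mathbf U\leftarrow B\mathbf V+Q\mathbf U$, starting from zero. The third comes from applying $\mathbf P_o$ directly, and it implies the second if $n\le J\sqrt{m\ell}$.

Otherwise let $b=\lceil n/(J\sqrt{m\ell})\rceil$. Make each state a hub independently with probability $\min\{1,2\ln(2n)/b\}$. Given $L$, let $\delta_s$ be the probability that the chain $Q$ from $s$ visits at least $b$ distinct states and that none of the first $b$ is a hub. Then $E\{\delta_s\}\le1/(4n^2)$. By Markov's inequality, some $L$ satisfies both
$$\sum_s\delta_s\le1/n\qquad\text{and}\qquad|L|\le4n\ln(2n)/b.$$
For this $L$ we have $\Phi(s)\le b+n\delta_s\le b+1$. Theorem 1 gives work $O(n^2J/b+mb\ell J^3)=O(n\sqrt{m\ell}\,J^2)$. □

Because the error is one-sided, these plans are safe to use in control.

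**Corollary 1 (Control).** *Suppose that rewards are nonnegative. Run value iteration with all primitive actions and a finite set of Markov options, replacing each non-primitive $\mathbf P_o$ by the matrix $\mathbf M_o$ of Theorem 2. Each iteration is within $2^{-\ell}\|\mathbf V\|_\infty$ of the exact one, and the iterates converge to $\mathbf V^*$.*

*Proof.* The first claim is the error bound. Since $\mathbf V^*\ge0$ and accurate models are non-overpromising [9, Theorem 8],
$$\mathbf r_o+\mathbf M_o\mathbf V^*\le\mathbf r_o+\mathbf P_o\mathbf V^*\le\mathbf V^*.$$
In each state some primitive action attains $V^*$. So $\mathbf V^*$ is a fixed point of the modified update, which is a $\gamma$-contraction. □

## 5 Limits of Accurate Models

We now show that all three terms of Theorem 2 are necessary. The plan may use arbitrary options, and it only has to succeed on one input, which is known in advance.

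**Theorem 3 (Lower Bound).** *Let $n\ge8$, $3n\le m\le n^2$, $H\ge2$ and $\ell\ge10$. There is a one-action environment with $n$ states, at most $m$ transitions and a set $Y$ of absorbing states, with the following property. Let $o$ be the Markov option that completes on reaching $Y$. Every accurate plan with $(\mathbf P_o-\mathbf M)\mathbf 1_Y\le2^{-\ell}$ at all states outside $Y$ has work*
$$\Omega\Big(\min\Big\{\frac{mH\ell}{\log n},\ n\sqrt{\frac{m\ell}{\log n}},\ \frac{n^2}{\log n}\Big\}\Big).$$

The environment mixes quickly and then exits at an unpredictable time. A plan can follow it step by step, at a cost of about $m$ per mixing time, or it can use predictions that list a constant fraction of all exits. The proof shows that there is no cheaper alternative.

*Proof.* **The environment.** Let $N$ be the largest power of two with $2N\le n$. Let $d$ be the largest power of two with $d\le N$ and $2Nd+n\le m$. Then $d\ge2$, $N=\Theta(n)$ and $Nd=\Theta(m)$.

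The *interior* states are the $N$ binary words of length $\log_2N$. A *shift* appends $\log_2d$ random bits to a word and deletes as many from its front. Each word $v$ has an absorbing copy $\bar v$. These copies, together with $n-2N$ isolated absorbing states, form $Y$.

From an interior state the environment performs a shift, obtaining $v$. It moves to $\bar v$ with probability $1/h$, and to $v$ otherwise. The integer $h\in[2,H]$ is chosen at the end.

Let $(X_t)_{t\in\mathbb Z}$ be the stationary sequence of shifts, with no exits. From a uniform start, the real trajectory follows $X_0,X_1,\dots$ until an independent geometric time $\tau$, when it moves to $\bar X_\tau$. Put $R=\lceil\log N/\log d\rceil$.

Execute the plan along $X_0,X_1,\dots$, starting from the output of $X_0$. Let $z_t$ be the register in control during the transition from time $t$ to $t+1$. If the execution has ended, let $z_t$ be the input that it reached. Let $\mathcal F_t$ be generated by the execution's own random choices and the bits drawn up to time $t$. Then $z_t$ is $\mathcal F_t$-measurable, and:

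- (a) $X_t$ is uniform and independent of $\mathcal F_{t-R}$;
- (b) for $1\le j<R$, the pair $(X_{t-j},X_t)$ is uniform on $Nd^j$ pairs and independent of $\mathcal F_{t-2R}$.

Let $\mathrm{Miss}_t$ be the event that $z_{t-1}$ has no edge to a register labeled $\bar X_t$. If $\tau=t$, the real execution also has $z_{t-1}$ in control at the exit. On $\mathrm{Miss}_t$ it therefore never reaches an input in $Y$. Averaging over the start and applying Lemma 1,
$$2^{-\ell}\ge\sum_{t\ge1}\frac1h\Big(1-\frac1h\Big)^{t-1}\gamma^t\,\Pr\{\mathrm{Miss}_t\}. \tag{2}$$

**Avoiding dense registers.** Let $w$ be the work and let $\rho=1/80$. Call a register *dense* if it has more than $\rho N$ edges, and *sparse* otherwise. Let $D$ be the set of interior labels of dense registers, and put
$$f=|D|/N\le80w/N^2.$$
If $fR>1/64$, then $w=\Omega(N^2/R)$ and we are done. So assume $fR\le1/64$.

Let $A_t$ be the event that $X_0,\dots,X_t$ all avoid $D$, and let $a_t=\Pr\{A_t\}$. For $t<0$ this is the certain event. We claim that for all $t$,
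$$a_t\ge(1-2f)\,a_{t-1}\qquad\text{and}\qquad a_{t-2R}\le2a_t. \tag{3}$$
We use an induction in the style of the local lemma and of Rosenfeld's counting argument [10]. Note that $(1-2f)^{2R}\ge1/2$. For $t\ge0$, property (a) and the first inequality at earlier times give
$$a_{t-1}-a_t\le f\,a_{t-R}\le2f\,a_{t-1}.$$
This proves the first inequality, and the second follows by iterating it.

**Windows.** Define the *window* of a register by
$$\kappa(z)=\Big\lfloor\frac{\text{number of edges of registers later than }z}{\rho Nd}\Big\rfloor .$$
It lies between $0$ and $k=\lfloor80w/(Nd)\rfloor$. Apart from its earliest register, a window has fewer than $\rho Nd$ edges. Its sparse registers therefore have at most $2\rho Nd$ edges in all.

Put $\kappa_t=\kappa(z_t)$ for $t\ge0$, and $\kappa_t=0$ for $t<0$. Control only passes to earlier registers, so $\kappa_t$ is nondecreasing. Let $\mathrm{Chg}_t$ be the event $\kappa_{t-1}\ne\kappa_{t-2R}$. On every trajectory,
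$$\sum_{t\ge1}\mathbf 1[\mathrm{Chg}_t]\le2Rk. \tag{4}$$

Suppose that $A_t$ holds and that neither $\mathrm{Miss}_t$ nor $\mathrm{Chg}_t$ does. Then $z_{t-1}$ is sparse, because its label is among $X_0,\dots,X_{t-1}$. There are two cases.

- It took control at or before time $t-R$. Then it equals $z_{t-R}$, and $\bar X_t$ is one of at most $\rho N$ labels determined by $\mathcal F_{t-R}$. By (a), this case has probability at most $\rho\,a_{t-R}$.
- It took control at time $t-j$, with $1\le j<R$. Then $(X_{t-j},\bar X_t)$ is the pair of labels of an edge of a sparse register in window $\kappa_{t-2R}$. By (b), this case has probability at most
$$a_{t-2R}\sum_{j\ge1}\frac{2\rho Nd}{Nd^j}\le4\rho\,a_{t-2R}.$$

By (3), the two cases together have probability at most $10\rho\,a_t=a_t/8$. Thus
$$\Pr\{\mathrm{Miss}_t\mid A_t\}\ge\tfrac78-\Pr\{\mathrm{Chg}_t\mid A_t\}. \tag{5}$$

**A common conditioning.** To use (4), we must condition on the same event for all $t$. Let $T=h+16Rk$.

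For $u\ge0$, let $\phi_u(v)=\Pr\{A_u\mid X_0=v\}$. By (a), $\phi_u(v)\le a_{u-R}$ for every $v$. By (3), the mean of $\phi_u$ is $a_u\ge(1-2fR)a_{u-R}$. Markov's inequality shows that
$$G_u=\{v:\phi_u(v)<a_{u-R}/2\}$$
contains at most a fraction $4fR\le1/16$ of the words. For $1\le t\le T$, (a) and (3) then give
$$\Pr\{X_t\in G_{T-t}\mid A_t\}\le1/8.$$

We also have $\Pr\{A_T\mid\mathcal F_t\}=\mathbf 1[A_t]\,\phi_{T-t}(X_t)$. This implies $a_T\le a_t\,a_{T-t-R}$, and hence
$$\Pr\{\mathrm{Chg}_t,A_T\}\ge\frac{a_T}{2a_t}\Pr\{\mathrm{Chg}_t,\ A_t,\ X_t\notin G_{T-t}\}.$$
Consequently $\Pr\{\mathrm{Chg}_t\mid A_t\}\le\frac18+2\Pr\{\mathrm{Chg}_t\mid A_T\}$. Substituting in (5) and summing with (4),
$$\sum_{t=1}^T\Pr\{\mathrm{Miss}_t\mid A_t\}\ge\frac{3T}4-4Rk\ge\frac T2 .$$

**Conclusion.** For $t\le T$, (3) gives $a_t\ge(1-2f)^{2T}$. Also $\gamma\ge1-1/h$, and $1-x\ge4^{-x}$ on $[0,1/2]$. So (2) yields
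$$2^{-\ell}\ge\frac T{2h}\Big(1-\frac1h\Big)^{2T}(1-2f)^{2T}\ge2^{-1-4T/h-8fT}.$$
Substituting the value of $T$,
$$\ell\le5+\frac{64Rk}h+8fh+128Rkf .$$
Since $\ell\ge10$, one of the last three terms is at least $\ell/6$. The bounds on $k$ and $f$ now give
$$w=\Omega\Big(\min\Big\{\frac{Ndh\ell}R,\ \frac{N^2\ell}h,\ N\sqrt{\frac{Nd\ell}R}\Big\}\Big).$$

Let $h^*=\sqrt{NR/(d\ell)}$ and choose $h=\max\{2,\lfloor\min(H,h^*)\rfloor\}$. Both $Ndh^*\ell/R$ and $N^2/h^*$ equal the third term. Since $h\ge\min(H,h^*)/2$, the first term is at least half the smaller of $NdH\ell/R$ and the third. Since $h\le\max(2,h^*)$, the second term is at least the smaller of $N^2$ and the third. The theorem follows from $R=O(\log n)$. □

Theorems 2 and 3 together give the characterization stated in the abstract. The lower bound also survives the maximization in value iteration.

**Corollary 2 (Value Iteration).** *In this environment, fix the value $1$ on $Y$, give no other rewards, and start all other values at $0$. Consider any sequence of tabular backups $V(s)\leftarrow\max_o\mathbf p_o\cdot\mathbf V$ with accurate predictions. If it reaches error $2^{-\ell}$, then the number of nonzero prediction entries used, summed over the backups, obeys the bound of Theorem 3.*

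*Proof.* Keep only a maximizing option in each backup. This gives an accurate plan with the same outputs on the input $\mathbf 1_Y$. Outside $Y$, the true values are $\mathbf P_o\mathbf 1_Y$. □

One might hope to escape the bound by using models that are merely non-overpromising. If they must be safe for every goal, this gains nothing. The reason is a finite case of Rost's theorem [11], whose short proof we include.

**Lemma 4 (Non-overpromising Predictions).** *In a one-action environment, let $V_y(s)$ be the expected discount at the first visit to $y$ from $s$, with $V_y(y)=1$. If $\mathbf p\ge0$ and $\mathbf p\cdot\mathbf V_y\le V_y(s)$ for every $y$, then $\mathbf p$ is an accurate prediction at $s$.*

*Proof.* Each $\mathbf V_y$ is a positive multiple of column $y$ of $(I-\gamma P)^{-1}$. Writing $\mathbf s$ for the unit row vector of $s$, the hypothesis says that $\omega=(\mathbf s-\mathbf p)(I-\gamma P)^{-1}$ is nonnegative. By definition, $\mathbf p+\omega=\mathbf s+\gamma\omega P$.

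Consider the option that completes at $v$ with probability $p(v)/(p(v)+\omega(v))$, also at time zero, where $0/0=1$. Its vector of discounted arrivals is the unique solution of its flow equations, and $\mathbf p+\omega$ solves them. Its prediction is therefore $\mathbf p$. □

## 6 Illustrations

Take $m=\Theta(n)$ and a small constant error. Ignoring logarithms, the worst-case work for a Markov option is as follows.

| Horizon | One-step model | Stored multi-time model | Best accurate plan |
|---|---|---|---|
| $H\le\sqrt n$ | $nH$ | up to $n^2$ | $nH$ |
| $H\ge\sqrt n$ | $nH$ | up to $n^2$ | $n^{3/2}$ |

The framework of [9] also allows semi-Markov completion, such as completion after a fixed number of steps. Our second illustration shows that Theorem 2 does not extend to this case. We use the following theorem of Mrazović [8, Theorem 1], specialized to cyclic groups.

*Let $S$ be a uniformly random subset of $\mathbb Z_N$. With probability $1-o(1)$, for all $I,I'\subseteq\mathbb Z_N$ of size at least $\log^3N$, the fraction of pairs $(i,j)\in I\times I'$ with $i+j\in S$ is $1/2+o(1)$, uniformly in $I$ and $I'$.*

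For exact computation, nearly quadratic lower bounds for circulant matrices are known through Nechiporuk's rectangle argument (see [5]). The marking step below adapts that argument to constant error and unrestricted depth.

**Theorem 4 (Timed Options).** *Let $n=2N$ be sufficiently large and let $H\ge n$. There is a one-action environment with $n$ states and at most $2n$ transitions in which every plan, accurate or not, with error at most $1/8$ for the option lasting exactly $N$ steps has work $\Omega(n^2/\log^6n)$.*

*Proof.* Fix $S$ as above, so that $|S|=(1/2+o(1))N$, and let $K=\lceil\log^3N\rceil$. The states are $x_1,\dots,x_N$ and $y_j$ for $j\in\mathbb Z_N$. The transitions are $x_i\to x_{i-1}$ for $i>1$, $y_j\to y_{j+1}$, and $x_1\to y_a$ with $a$ uniform in $S$. After $N$ steps from $x_i$, the state is uniform on $\{y_j:i+j\in S\}$.

Consider a plan with work $w$. Let $u(z)$ be the content of register $z$ on the all-ones input, and delete the registers with $u(z)=0$. The probabilities $c(z,z')u(z')/u(z)$ define a random descent through the plan. From the output of $x_i$, it ends at an input distributed as the normalized row of $\mathbf M$. Since $\gamma^N\ge1/2$, this law is within total variation $1/4$ of the true $N$-step law. Choose $i$ uniformly.

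We mark descents, treating the registers from last to first. Let $\nu_z(i)$ be the probability that the start is $i$ and that the descent arrives at $z$ unmarked. Let $\theta_z$ be the $K$-th largest entry of $\nu_z$. Mark such a descent at $z$ with probability $\min\{1,\theta_z/\nu_z(i)\}$, using fresh randomness. Then:

- descents that leave $z$ unmarked come from fewer than $K$ starts;
- given marking at $z$, each start has probability at most $1/K$, and the start is independent of the endpoint.

Call an endpoint *heavy* for $z$ if the descent from $z$ reaches it with probability more than $1/K$. Call a pair $(i,y)$ *covered* if, for some $z$, $\nu_z(i)>0$ and $y$ is heavy for $z$. By the first property, the supports of the $\nu_z$ have total size at most $Kw+N$. So at most $K(Kw+N)$ pairs are covered.

Let $\mathcal T$ be the set of uncovered pairs $(i,y_j)$ with $i+j\in S$. A descent that is never marked produces a covered pair, because an input is heavy for itself. A descent marked at $z$ can produce a pair in $\mathcal T$ only through an endpoint that is not heavy for $z$.

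The non-heavy part of the endpoint law on the states $y_j$ is dominated by a distribution on $\mathbb Z_N$ with entries at most $1/K$. This distribution and the conditional law of the start are both mixtures of uniform distributions on $K$-element sets. By the choice of $S$, the descent therefore gives $\mathcal T$ probability at most $1/2+o(1)$.

The true law gives $\mathcal T$ probability at least $1-K(Kw+N)/(N|S|)$. The two probabilities differ by at most $1/4$, so $w=\Omega(N^2/K^2)$. □

## 7 Discussion

Counting multiplications gives a different picture of temporal abstraction from counting iterations. Accurate models can always remove the cost of a Markov option *revisiting* states, up to logarithmic factors. They cannot in general remove the cost of moving through new states, until the trajectory is long enough that a few dense predictions pay for themselves. In sparse environments these costs balance at $n^{3/2}$.

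The results have two main limits. The upper bound treats one Markov option at a time, and it does not say which options to choose for control or how to learn the sets $C_s$. Theorem 3 concerns predictions that are accurate and tied to individual states. In its environment all interior states have the same value for the task considered, so a planner that aggregates them solves that task at once. On this example, temporal abstraction alone provably cannot match state abstraction, which supports the proposal in [9] to combine the two.
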